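# Generic Identification of Latent State-Transition Processes without Individual Identifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability results for individualized reinforcement learning assume that we know which transitions came from the same individual. We determine how far this assumption can be weakened. Consider $G\ge2$ latent groups, $n\ge3$ states, $k$ actions and a fixed stationary policy with full support. Only the distribution of a single anonymous transition is observed at each of $T$ time steps. Let $q=k(n-1)$ and $r=\lceil (G-1)/q\rceil$. If $G\le nq$, then almost every choice of transition laws and group-specific initial distributions is identified from $G+r+1$ steps, and almost none from fewer than $G+r$. If $n\ge4$ and $G\le q+1$, the threshold is exactly $G+2$. At $G+1$ steps, an open set of populations has at least $(G!)^{\lfloor n/2\rfloor-1}$ different explanations. No horizon suffices if $G>nq+1$, or if either the time stamp or the next state is deleted from the records.

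## 1 Introduction

Individualized reinforcement learning (RL) adapts decisions to the person who receives them. Two patients in the same condition may respond differently to one treatment, for reasons that appear nowhere in their records. Sun et al. [1] model this with individualized Markov decision processes (iMDPs), in which a time-invariant latent factor $\kappa$ selects one of $G$ transition laws. They derive identifiability from the theorem of Vandermeulen and Scott [2], which uses $2G-1$ observations known to share a component.

This argument needs a way to group the observations, which an iMDP provides through an observed individual index. Two other parts of [1] point toward data without that index. Its definition of identifiability refers only to the distribution of one transition $(s,a,s')$, and its conclusion proposes removing identifiers to protect privacy. For example, a hospital might publish only how many patients moved from $s$ to $s'$ under treatment $a$ in each week. Can the latent groups be recovered when no two transitions can be linked?

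A single table of this kind is always explained by one group. A sequence of tables carries more information, because

$$\mathbb P(s_{t+1}=s'\mid s_t=s,a_t=a)=\sum_{g}\mathbb P(\kappa=g\mid s_t=s)\,\mathbb P(s'\mid s,a,\kappa=g).$$

Although $\kappa$ never changes, the composition of the population at each state does. The weights in this sum are unknown, but they are generated by the same transition laws that they mix. We show that this constraint generically determines the model. Our contributions are as follows, where $q=k(n-1)$ and $r=\lceil(G-1)/q\rceil$.

- **Lower bounds.** Fewer than $G+r$ steps almost never suffice. Neither the time stamp nor the next state can be removed, and more than $nq+1$ groups cannot be identified at any horizon.
- **An upper bound within one step.** For $n\ge3$ and $G\le nq$, almost every model is identified from $G+r+1$ steps. To our knowledge, this is the first identifiability theorem for general mixtures of Markov chains or MDPs in which no record contains more than one transition.
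- **An example that makes the bound exact.** For $n\ge4$ and $G\le q+1$, we construct an open set of models with exponentially many explanations at $G+1$ steps. The threshold in this range is therefore $G+2$.

## 2 Related Work

**Mixtures from Linked Observations** The bound $2G-1$ of [2] is optimal in the worst case for conditionally i.i.d. observations. For Markov dynamics, Kasahara and Shimotsu [3] and Higgins and Jochmans [4] identify mixtures from short panels under rank conditions. The closest work is that of Gupta et al. [5], extended by Spaeh and Tsourakakis [6]. It recovers nondegenerate mixtures with $n\ge2G$ from trails of three states. Kausik et al. [7] treat MDPs using longer trajectories. These results for Markov mixtures all link at least two transitions of one individual. We use no such links and allow up to $kn(n-1)$ groups. Unlike the guarantee in [2], ours is generic.

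**Dynamics from Aggregate Data** Estimating a single chain from aggregate counts is a classical problem [8, 9]. Luo et al. [10] fit mixtures to aggregate data by optimization under structural constraints. We instead ask when unconstrained mixtures are determined. Nonstationarity is also a source of identifiability in nonlinear ICA [11], where the law of the latent variables changes over time.

**Generic Identifiability** Our passage from local to global uniqueness follows the tangential contact method and its Hessian form [12, 13]; see [14] for a related general criterion. We prove the version that we need. The new step is to verify it for all admissible $n,k,G$, using Prony's annihilating polynomial and a degeneration to a cyclic chain. Our example uses statewise changes of basis, as in [5], and the freedom to match labels across disconnected components, which arises in [6].

## 3 Problem Formulation

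We use the finite iMDP of [1] with one initial distribution per group, as in its Theorem 4.1. Throughout, $n\ge3$, $k\ge1$ and $G\ge2$. All individuals follow the same stationary policy, with $\pi(a\mid s)>0$. The case $k=1$ is a mixture of Markov chains.

**Definition 3.1** (Population Model). *A model is a tuple $\theta=(\nu_g,K_g)_{g=1}^G$, where*

$$\nu_g(s)=\mathbb P(\kappa=g,\ s_0=s),\qquad K_g(s;a,s')=\pi(a\mid s)\,\mathbb P(s'\mid s,a,\kappa=g).$$

*It is positive if all these numbers are positive. Two models are equivalent if they differ by a permutation of the groups.*

**Data Generation Process** Let $P_g(s,s')=\sum_aK_g(s;a,s')$, and regard $\nu_g$ as a row vector. An anonymous record with time stamp $t$ has distribution

$$Q_t(s;a,s')=\sum_{g=1}^G(\nu_gP_g^t)(s)\,K_g(s;a,s').\tag{1}$$

These distributions are the large-population limits of the published frequency tables. If fresh individuals are sampled at each step, they determine the entire law of the data.

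**Objectives** Given $G$, we seek the least $T$ for which $Q_0,\dots,Q_{T-1}$ determine the group proportions, initial distributions and transition laws. We write

$$q=k(n-1),\qquad r=\left\lceil\frac{G-1}{q}\right\rceil .$$

Thus $q$ is the number of free transition parameters per state and group.

## 4 Identifiability Analysis

**Definition 4.1** (Anonymous Identifiability). *An explanation of $\theta$ at horizon $T$ is a model with at most $G$ groups, not necessarily positive, that has the same $Q_0,\dots,Q_{T-1}$. The model $\theta$ is identifiable at horizon $T$ if every explanation is equivalent to it.*

"Almost every" refers to Lebesgue measure on the positive models. Some exceptions are unavoidable. If every group starts in its stationary distribution, then $Q_t$ is constant and one group explains the data.

**Lower Bounds** The first theorem limits the horizon, the number of groups, and any further reduction of the records. Its proof is in Appendix B.

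**Theorem 4.1.**

1. *If $T<G+r$, almost every model has a continuum of inequivalent positive explanations.*
2. *If $G>nq+1$, every positive model has a continuum of inequivalent positive explanations valid at all horizons.*
3. *If only the pooled distribution $T^{-1}\sum_{t<T}Q_t$ is observed, almost no model is determined up to equivalence, whatever $T$ is.*
4. *If only the distributions of $(s_t,a_t)$ are observed, even for all $t\ge0$, no positive model is determined up to equivalence.*

Part 3 shows that the pooled law of $(s,a,s')$ cannot by itself identify the transition processes. Time stamps supply the missing information, and the horizon in part 1 is nearly attained.

**Upper Bound** The following theorem is proved in Appendix C.

**Theorem 4.2.**

1. *If $G\le nq+1$ and $T\ge G+r$, almost every model has finitely many explanations.*
2. *If $G\le nq$ and $T\ge G+r+1$, almost every model is identifiable.*

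**The Exact Threshold** Suppose that $G\le q+1$, so that $r=1$. For $G\le q$, the first $G+1$ tables have strictly more free entries than the model has parameters. A parameter count would therefore suggest uniqueness at $T=G+1$. The next theorem, proved in Appendix D, shows that this is false.

**Theorem 4.3.** *Let $n\ge4$. There is a nonempty open set of positive models, each of which has at least $(G!)^{\lfloor n/2\rfloor-1}$ pairwise inequivalent positive explanations at horizon $G+1$.*

The construction splits the states into disconnected blocks, on each of which the groups can be relabeled independently. At horizon $G+1$, all these explanations persist after the blocks are weakly coupled.

**Corollary 4.4.** *If $n\ge4$ and $2\le G\le q+1$, then almost every model is identifiable if and only if $T\ge G+2$.*

The corollary is immediate from the three theorems, which give the following picture in its range.

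| Horizon | Explanations up to equivalence |
|---|---|
| $T\le G$ | A continuum, almost everywhere |
| $T=G+1$ | Finitely many almost everywhere; at least $(G!)^{\lfloor n/2\rfloor-1}$ on an open set |
| $T\ge G+2$ | Exactly one, almost everywhere |

## 5 Estimation and Policy Learning

Let $\widehat Q_t$ be the empirical distribution of $M$ independent records at time $t$. Dependence between different times may be arbitrary, so the records can come from the same $M$ individuals. Let $\hat\theta$ minimize $\sum_{t<T}\|Q_t(\theta')-\widehat Q_t\|^2$ over all models $\theta'$. Let $d$ be the Euclidean distance between models, minimized over relabelings.

**Corollary 5.1.** *Suppose that $G\le nq$ and $T\ge G+r+1$. For almost every $\theta$, there is a constant $C_\theta$ such that $\mathbb E\,d(\hat\theta,\theta)^2\le C_\theta/M$. For a known bounded reward and a fixed discount factor below one, the optimal policies of the estimated groups have expected value loss $O(M^{-1/2})$ in the corresponding true groups.*

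The proof is in Appendix C.3. Group-specific policies can thus be learned from de-identified tables. A newcomer's own transitions can then be used to compute a posterior over the estimated groups.

## 6 Conclusion and Limitations

For generic finite iMDPs with $n\ge3$ and $G\le nq$, time stamps can replace individual identifiers. The required horizon is $G+r$ or $G+r+1$, and it is exactly $G+2$ in the range of Corollary 4.4. There are three main limitations.

1. Outside that range we do not decide between the two values. At $G=nq+1$ we prove only finiteness.
2. The upper bound says nothing about a prescribed null set of models, such as those whose groups share one initial distribution. We do not bound $C_\theta$ or the cost of computing $\hat\theta$.
3. The lower bounds concern the distributions $Q_t$. In a fixed finite cohort, correlations between count fluctuations at different times may carry further information.

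# Supplementary Materials

## A Notation and Terminology

For an array $B(s;a,s')$ and a row vector $u$, define

$$\bar B(s,s')=\sum_aB(s;a,s'),\qquad (u\circ B)(s;a,s')=u(s)B(s;a,s').$$

Let $\operatorname{out}B$ and $\operatorname{in}B$ be the vectors of row sums and column sums of $\bar B$. Let $\mathcal F$ be the linear space of arrays satisfying

$$\sum_{s'}B(s;a,s')=\pi(a\mid s)(\operatorname{out}B)(s)\quad\text{for all }s,a.$$

Its subspace $\mathcal F_0=\{B\in\mathcal F:\operatorname{out}B=0\}$ has dimension $nq$, and $\dim\mathcal F=n(q+1)$.

A *kernel* is any $K\in\mathcal F$ with $\operatorname{out}K=\mathbf 1$, and we write $P=\bar K$. For a kernel $K$ and $\Delta\in\mathcal F_0$,

$$\operatorname{out}(u\circ K)=u,\qquad \operatorname{in}(u\circ K)=uP,\qquad \operatorname{out}(u\circ\Delta)=0.\tag{2}$$

For $x=(\nu,K)$ and $\theta=(x_1,\dots,x_G)$, set

$$\Phi_T(x)=\big((\nu P^t)\circ K\big)_{t=0}^{T-1},\qquad F_T(\theta)=\sum_g\Phi_T(x_g).$$

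Then $F_T(\theta)=(Q_0,\dots,Q_{T-1})$. The map $\Phi_T$ is polynomial, and it is linear in $\nu$.

We drop the constraint $\sum_{g,s}\nu_g(s)=1$. This is harmless, since the total mass can be read from $Q_0$ and the properties in Section 4 are invariant under a common scaling of the $\nu_g$. Positive models then form an open subset of a real affine space of dimension

$$N=Gn(q+1).$$

Let $\Theta$ be its complexification. A model with fewer groups is a point of $\Theta$ with some $\nu_g=0$. A property is *generic* if it holds on a nonempty Zariski-open set. Generic properties hold for almost every positive model, and finitely many of them can be imposed simultaneously.

## B Proof of Theorem 4.1

**Parts 1 and 3.** By (2), the data satisfy $\operatorname{out}Q_{t+1}=\operatorname{in}Q_t$. The sequences in $\mathcal F^T$ with this property form a linear space of dimension $n+Tnq$. This is less than $N$ exactly when $(T-G)q<G-1$, that is, when $T<G+r$. Similarly, the pooled distribution lies in $\mathcal F$, whose dimension is less than $N$.

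In both cases, the derivative of the polynomial observation map attains its maximal rank on an open set of full measure, and this rank is less than $N$. By the constant rank theorem, each positive model in that set lies on a curve of positive models with the same observations. Equivalence classes are finite, so the claims follow.

**Part 2.** The map $\operatorname{in}-\operatorname{out}$ sends $\mathcal F$ onto the vectors with zero sum. Its null space therefore has dimension $nq+1$. If $\rho_g$ is the stationary distribution of $P_g$, then $\rho_g\circ K_g$ lies in this null space.

For $G>nq+1$, there is thus a nontrivial relation $\sum_gc_g\,\rho_g\circ K_g=0$. Replacing each $\nu_g$ by $\nu_g+\varepsilon c_g\rho_g$ leaves every $Q_t$ unchanged. It preserves positivity for small $\varepsilon$.

**Part 4.** Let $w_g=\sum_s\nu_g(s)$. Take a small nonzero vector $z$ with zero sum, and put $z_1=z$, $z_2=-z$, and $z_g=0$ for $g>2$. Define

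$$c_g=z_g(I-P_g)/w_g,\qquad \nu_g'=\nu_g+z_g,\qquad K_g'(s;a,s')=K_g(s;a,s')+\pi(a\mid s)c_g(s').$$

Each $c_g$ has zero sum, so this is a positive model. For any vector $\mu$ with sum $w_g$,

$$(\mu+z_g)P_g'=\mu P_g+z_gP_g+w_gc_g=\mu P_g+z_g.$$

Hence $\nu_g'(P_g')^t=\nu_gP_g^t+z_g$ for all $t$. Summing over $g$ shows that the law of $s_t$ is unchanged, and so is the law of $(s_t,a_t)$. Only finitely many choices of $z$ give an equivalent model. ∎

## C Identifiability Theory

We check the first and second derivatives of $F_T$ at one complex point, where each initial vector is an eigenvector. This point is not a probability model. It serves only to show that certain polynomials on $\Theta$ are nonzero.

### C.1 Necessary Lemmas

Identify the states with $\mathbb Z/n\mathbb Z$. Let $C$ be the cyclic shift, so that $(uC^t)(s)=u(s-t)$, and let $\omega$ be a primitive $n$th root of unity.

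**Lemma C.1** (Spectra). *On any number $n\ge2$ of states, generic kernels $K_1,\dots,K_G$ have the following properties. Each $P_g$ has $n$ distinct eigenvalues, its left eigenvectors have no zero entries, and $P_g$ and $P_h$ share only the eigenvalue $1$ when $g\ne h$.*

*Proof.* Take $P_g=(1-\varepsilon_g)I+\varepsilon_gC$ with distinct $\varepsilon_g\in(0,1)$. Its eigenvectors are the Fourier vectors, and its eigenvalues are $1+\varepsilon_g(\omega^i-1)$. The numbers $\omega^i-1$, for $1\le i<n$, have distinct arguments. So all the properties hold at this point and in a Euclidean neighborhood of it. They define a constructible set, which therefore contains a nonempty Zariski-open set. ∎

For $\Delta\in\mathcal F_0$, write

$$\beta_\ell(u,\Delta)=\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\Phi_\ell(u,K_1+\varepsilon\Delta).$$

**Lemma C.2** (Independence). *The following hold for generic kernels.*

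*(a) If $G\le nq+1$, the linear map $(u_1,\dots,u_G)\mapsto\sum_g\Phi_r(u_g,K_g)$ is injective.*

*(b) If $G\le nq$, there is $\Delta^*\in\mathcal F_0$ such that the linear map*

$$(u_1,\dots,u_G,u)\mapsto\sum_g\Phi_{r+1}(u_g,K_g)+\beta_{r+1}(u,\Delta^*)$$

*is injective.*

*Proof.* Injectivity is a Zariski-open condition, so one example suffices for each part. Take $K_1(s;a,s')=\pi(a\mid s)C(s,s')$. Let $\delta_1,\dots,\delta_q$ be a basis of the arrays $\delta(a,s')$ with $\sum_{s'}\delta(a,s')=0$ for every $a$. Define

$$\Delta_{ij}(s;\cdot)=\omega^{is}\delta_j,\qquad 0\le i<n,\quad 1\le j\le q.$$

We claim that, for every $\ell\ge1$, the map

$$(u_1,(u_{ij}))\mapsto\Phi_\ell(u_1,K_1)+\sum_{i<\min(\ell,n)}\ \sum_j\beta_\ell(u_{ij},\Delta_{ij})\tag{3}$$

is injective. Its value at time $t$ has the form

$$z_t\circ K_1+\sum_{i,j}(u_{ij}C^t)\circ\Delta_{ij}$$

for some vector $z_t$. If this vanishes, applying $\operatorname{out}$ gives $z_t=0$. The coefficient of $\delta_j$ at the state $s+t$ then gives

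$$\sum_{i<\min(\ell,n)}u_{ij}(s)\,\omega^{is}\,\omega^{it}=0,\qquad 0\le t<\ell.$$

This is a Vandermonde system with distinct nodes $\omega^i$, so every $u_{ij}$ is zero. Time $0$ then gives $u_1=0$, which proves the claim.

For (a), we have $r\le n$ and $rq\ge G-1$. Assign distinct pairs $(i_g,j_g)$ with $i_g<r$ to $g=2,\dots,G$, and set $K_g=K_1+\varepsilon\Delta_{i_gj_g}$. For $\varepsilon\ne0$, an invertible change of variables turns the map in (a) into

$$\Phi_r(u_1,K_1)+\sum_{g\ge2}\frac{\Phi_r(u_g,K_g)-\Phi_r(u_g,K_1)}{\varepsilon}.$$

As $\varepsilon\to0$, this converges to a restriction of (3). It is therefore injective for small $\varepsilon\ne0$.

For (b), there are $q\min(r+1,n)\ge G$ pairs with $i<\min(r+1,n)$, so one of them is unassigned. Let $\Delta^*$ be the corresponding $\Delta_{ij}$, and take the same limit with $\ell=r+1$. ∎

**The test point.** Fix kernels satisfying Lemma C.1 and the applicable parts of Lemma C.2. For each $g$, choose a left eigenvector $v_g$ of $P_g$ with eigenvalue $\lambda_g\ne1$. The $\lambda_g$ are distinct. Put

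$$x_g^*=(v_g,K_g),\qquad \theta^*=(x_g^*)_g,\qquad \chi(z)=\prod_g(z-\lambda_g),\qquad y(\nu,K)=\nu\chi(P).$$

Let $S$ be the forward shift on sequences. A polynomial $p(z)=\sum_ip_iz^i$ of degree $m$ sends $(Q_t)_{t<T}$ to $p(S)Q=(\sum_ip_iQ_{t+i})_{t<T-m}$. By the definition of $\Phi_T$,

$$p(S)\Phi_T(\nu,K)=\Phi_{T-m}(\nu\,p(P),K).\tag{4}$$

Since $y(x_g^*)=0$, differentiating (4) with $p=\chi$ gives

$$\chi(S)\,D\Phi_T(x_g^*)[\xi]=\Phi_{T-G}\big(Dy(x_g^*)[\xi],K_g\big)\tag{5}$$

for every tangent vector $\xi\in\mathbb C^n\times\mathcal F_0$.

**Lemma C.3** (First Order). *If $G\le nq+1$ and $T\ge G+r$, then $DF_T$ is injective at $\theta^*$, and hence generically.*

*Proof.* It suffices to take $T=G+r$. Suppose that $\sum_gD\Phi_T(x_g^*)[\xi_g]=0$, where $\xi_g=(\dot\nu_g,\Delta_g)$. By (5) and Lemma C.2(a), $Dy(x_g^*)[\xi_g]=0$ for each $g$.

Write $\chi(z)=(z-\lambda_g)\chi_g(z)$. Since $v_g(P_g-\lambda_gI)=0$,

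$$Dy(x_g^*)[\xi_g]=e_g\,\chi_g(P_g),\qquad e_g=\dot\nu_g(P_g-\lambda_gI)+v_g\bar\Delta_g.$$

The matrix $\chi_g(P_g)$ is invertible by Lemma C.1, so $e_g=0$. Differentiating (4) with $p(z)=z-\lambda_g$ now gives

$$(S-\lambda_g)D\Phi_T(x_g^*)[\xi_g]=\Phi_{T-1}(e_g,K_g)=0.$$

Thus $D\Phi_T(x_g^*)[\xi_g]=(\lambda_g^tB_g)_{t<T}$, where $B_g=\dot\nu_g\circ K_g+v_g\circ\Delta_g$.

These $G$ sequences sum to zero and $T\ge G$, so Vandermonde's determinant gives $B_g=0$. Applying $\operatorname{out}$ gives $\dot\nu_g=0$. Finally, $\Delta_g=0$ because $v_g$ has no zero entries. ∎

**Lemma C.4** (Second Order). *Let $G\le nq$ and $T=G+r+1$. For generic $\theta$, with $W=\operatorname{im}DF_T(\theta)$, and for each $g$,*

$$\{\xi:\ D^2\Phi_T(x_g)[\xi,\eta]\in W\text{ for all }\eta\}=\mathbb C\,(\nu_g,0).\tag{6}$$

*Proof.* By symmetry it suffices to treat $g=1$. The left side contains $(\nu_1,0)$, because linearity in $\nu$ gives

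$$D^2\Phi_T(x_1)[(\nu_1,0),(\dot\nu,\Delta)]=D\Phi_T(x_1)[(0,\Delta)]\in W.$$

Fix a basis $(\eta_l)$ of $\mathbb C^n\times\mathcal F_0$. Wherever $DF_T$ is injective, the left side of (6) is isomorphic to the null space of

$$(\xi,(\zeta_l)_l)\mapsto\big(D^2\Phi_T(x_1)[\xi,\eta_l]-DF_T(\theta)[\zeta_l]\big)_l.$$

The entries of this map are polynomial in $\theta$, so having nullity at most one is a Zariski-open condition. By Lemma C.3, it is enough to prove (6) at $\theta^*$.

Let $V=\sum_g\Phi_{r+1}(\mathbb C^n,K_g)$. By (5), $\chi(S)W\subseteq V$. Take $\xi=(\dot\nu,\Delta)$ in the left side of (6), and take any $\eta=(u,\Delta')$. Differentiating (4) twice at $x_1^*$, where $y$ vanishes, gives

$$\chi(S)D^2\Phi_T[\xi,\eta]=\Phi_{r+1}(D^2y[\xi,\eta],K_1)+\beta_{r+1}(Dy[\xi],\Delta')+\beta_{r+1}(Dy[\eta],\Delta).$$

The left side and the first term on the right lie in $V$. Therefore

$$\beta_{r+1}(Dy[\xi],\Delta')+\beta_{r+1}(Dy[\eta],\Delta)\in V.\tag{7}$$

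*Step 1: $\Delta=0$.* Since $n\ge3$, the matrix $P_1$ has a left eigenvector $u$ with eigenvalue $\alpha\notin\{1,\lambda_1\}$. By Lemma C.1, $\alpha$ is not an eigenvalue of any other $P_g$. In particular, $\chi(\alpha)\ne0$.

For $\eta=(u,0)$ we have $Dy[\eta]=\chi(\alpha)u$. So (7) yields vectors $u_g$ with

$$\beta_{r+1}(u,\Delta)=\sum_g\Phi_{r+1}(u_g,K_g).\tag{8}$$

Apply $S-\alpha$ to both sides. Using (4), its derivative in $K$, and $u(P_1-\alpha I)=0$, we obtain

$$\Phi_r(u\bar\Delta,K_1)=\sum_g\Phi_r\big(u_g(P_g-\alpha I),K_g\big).$$

For $g\ge2$, Lemma C.2(a) gives $u_g(P_g-\alpha I)=0$, and hence $u_g=0$. At time $0$, equation (8) now reads $u\circ\Delta=u_1\circ K_1$. Applying $\operatorname{out}$ gives $u_1=0$. Since $u$ has no zero entries, $\Delta=0$.

*Step 2: $\dot\nu\in\mathbb Cv_1$.* We now have $Dy[\xi]=\dot\nu\chi(P_1)$. Taking $\eta=(0,\Delta^*)$ in (7) gives

$$\beta_{r+1}(\dot\nu\chi(P_1),\Delta^*)\in V.$$

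By Lemma C.2(b), $\dot\nu\chi(P_1)=0$. Since $\chi_1(P_1)$ is invertible and $\lambda_1$ is a simple eigenvalue, $\dot\nu\in\mathbb Cv_1$. ∎

### C.2 Proof of Theorem 4.2

Write $F=F_T$ and $\Phi=\Phi_T$. Let $Y$ be the Zariski closure of $F(\Theta)$. It is irreducible, and it has dimension $N$ by Lemma C.3.

For a nonempty Zariski-open set $U\subseteq\Theta$, define

$$E_U=\operatorname{Sing}(Y)\cup\overline{F(\Theta\setminus U)}.$$

This set is Zariski-closed and has dimension less than $N$. Hence $F(\theta)\notin E_U$ for generic $\theta$. For such $\theta$, the variety $Y$ is smooth at $F(\theta)$, and the *whole* fiber $F^{-1}(F(\theta))$ lies in $U$.

**Part 1.** Let $U$ be the set where $DF$ is injective. Then every point of a generic fiber is isolated. An algebraic set consisting of isolated points is finite.

**Part 2.** It suffices to take $T=G+r+1$. Choose $U$ so that the following hold on it:

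- $DF$ is injective, and (6) holds for all $g$.
- The $T\times G$ matrix $H$ with entries $(\nu_gP_g^t)(1)$ has rank $G$.
- The rows $K_g(1;\cdot)$ are pairwise distinct.

The second condition is generic because $H=(\lambda_g^tv_g(1))_{t,g}$ at $\theta^*$.

Let $\theta$ be a positive model with $F(\theta)\notin E_U$, and let $\theta'\in\Theta$ satisfy $F(\theta')=F(\theta)$. Both points lie in $U$. By the inverse function theorem, $F$ maps a neighborhood of each biholomorphically onto a neighborhood of $F(\theta)$ in $Y$. So there is a local biholomorphism $\psi$ with $\psi(\theta)=\theta'$ and $F(\psi(\cdot))=F(\cdot)$.

Fix $g$. Let $\theta(c)$ be obtained from $\theta$ by replacing $\nu_g$ with $(1+c)\nu_g$, and write $\psi(\theta(c))=(x_h'(c))_h$. Rescaling $\nu_g$ does not change the image of $D\Phi(x_g)$. Therefore, for small $c$,

$$\operatorname{im}DF(\psi(\theta(c)))=\operatorname{im}DF(\theta(c))=W,$$

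where $W=\operatorname{im}DF(\theta')$ does not depend on $c$. In particular, $D\Phi(x_h'(c))[\eta]\in W$ for all $h$ and $\eta$.

Differentiate this inclusion at $c=0$ and apply (6) at $\theta'$. We find that $\dot x_h'(0)=b_h(\nu_h',0)$ for some scalars $b_h$. Differentiating $F(\theta(c))=F(\psi(\theta(c)))$ then gives

$$\Phi(x_g)=\sum_hb_h\Phi(x_h').\tag{9}$$

Restrict (9) to the source state $1$, and view it as a matrix with rows $t$ and columns $(a,s')$. The left side has rank one. The right side is $H'\operatorname{diag}(b)R'$, where $H'$ is the matrix $H$ of $\theta'$ and $R'$ has rows $K_h'(1;\cdot)$.

Since $H'$ has full column rank, $\operatorname{diag}(b)R'$ has rank one. The rows of $R'$ are distinct and each sums to one, so no two are proportional. Hence exactly one $b_h$ is nonzero.

Doing this for every $g$ gives a map $\sigma$ and scalars $\gamma_g$ with $\Phi(x_g)=\gamma_g\Phi(x'_{\sigma(g)})$. Each of the families $(\Phi(x_g))_g$ and $(\Phi(x_h'))_h$ is linearly independent, since $H$ and $H'$ have rank $G$. Thus $\sigma$ is a permutation, and $F(\theta)=F(\theta')$ forces $\gamma_g=1$.

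At time $0$, we obtain $\nu_g\circ K_g=\nu'_{\sigma(g)}\circ K'_{\sigma(g)}$. Applying $\operatorname{out}$ gives $\nu_g=\nu'_{\sigma(g)}$, and positivity of $\nu_g$ gives $K_g=K'_{\sigma(g)}$. ∎

### C.3 Proof of Corollary 5.1

Almost every $\theta$ is identifiable and has injective $DF_T(\theta)$. For such $\theta$, there is $c>0$ with

$$\|F_T(\theta')-F_T(\theta)\|\ge c\,d(\theta',\theta)$$

on the compact set of probability models. Near the relabelings of $\theta$, this follows from injectivity of the derivative. Elsewhere, it follows from compactness and identifiability.

The definition of $\hat\theta$ gives $\|F_T(\hat\theta)-Q\|\le2\|\widehat Q-Q\|$, and $\mathbb E\|\widehat Q-Q\|^2\le T/M$. So we may take $C_\theta=4T/c^2$.

The transition probabilities are $K_g(s;a,s')/\pi(a\mid s)$. Discounted values are Lipschitz in these probabilities, uniformly over policies, by the simulation lemma [15]. The loss of an estimated optimal policy is at most twice the uniform value error, which has expectation $O(M^{-1/2})$. ∎

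## D Proof of Theorem 4.3

### D.1 Statewise Changes of Basis

Write $\mu_{g,t}=\nu_gP_g^t$. Let $\mu_t(s)$ be the row vector $(\mu_{g,t}(s))_g$, and let $R_s$ be the matrix with rows $K_g(s;\cdot)$. Then $Q_t(s;\cdot)=\mu_t(s)R_s$.

Consider families $A=(A_s)_s$ of invertible $G\times G$ matrices with $A_s\mathbf 1=\mathbf 1$. They form an open subset of an affine space of dimension $nG(G-1)$. Define

$$R_s^A=A_sR_s,\qquad \mu_t^A(s)=\mu_t(s)A_s^{-1}.$$

The rows of $R_s^A$ are affine combinations of those of $R_s$, so they define kernels $K_g^A$. Also, $\mu_t^A(s)R_s^A=Q_t(s;\cdot)$. Set

$$\Psi(\theta,A)=\big(\mu^A_{g,t+1}-\mu^A_{g,t}P_g^A\big)_{1\le g\le G,\ 0\le t<G}.$$

If $\Psi(\theta,A)=0$, then $\theta^A=(\mu^A_{g,0},K_g^A)_g$ has occupancies $\mu^A_{g,t}$ for all $t\le G$. It therefore has the same $Q_0,\dots,Q_G$ as $\theta$.

For each $t$, the components of $\Psi$ sum over $g$ to $\operatorname{out}Q_{t+1}-\operatorname{in}Q_t=0$. So $\Psi$ takes values in a fixed linear space of dimension $nG(G-1)$, and the equation $\Psi=0$ is a square system in $A$. Call $\theta$ *regular* if $D_A\Psi(\theta,I)$ is an isomorphism onto this space.

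**Lemma D.1.** *On any number $n\ge2$ of states, almost every model is regular. Regularity depends only on $(\nu_g,P_g)_g$ and is invariant under relabeling.*

*Proof.* For a direction $\dot A$, let $a_{gh}$ be the $n\times n$ diagonal matrix with entries $\dot A_s(g,h)$. Then $\sum_ha_{gh}=0$. The $(g,t)$ component of the derivative is

$$-\sum_h\mu_{h,t+1}a_{hg}+\sum_h\mu_{h,t}a_{hg}P_g-\mu_{g,t}\sum_ha_{gh}P_h.\tag{10}$$

This proves the second assertion. The determinant of (10) is a polynomial in $\theta$, so it remains to find one complex point where it is nonzero.

Take kernels as in Lemma C.1, and let $\nu_g=v_g$ be a left eigenvector of $P_g$ with eigenvalue $\lambda_g\ne1$. Then (10) is a linear combination of the sequences $\lambda_h^t$. For $h\ne g$, the coefficient of $\lambda_h^t$ is

$$v_ha_{hg}(P_g-\lambda_hI).$$

If (10) vanishes for $0\le t<G$, then all coefficients vanish, by Vandermonde's determinant. The matrix $P_g-\lambda_hI$ is invertible and $v_h$ has no zero entries, so $a_{hg}=0$ for $h\ne g$. The row-sum condition then gives $\dot A=0$. ∎

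### D.2 The Construction

**A disconnected model.** Partition the states into $b=\lfloor n/2\rfloor$ blocks, each of size at least two. By Lemma D.1, we can choose on each block a positive regular model whose $G$ initial vectors are pairwise distinct. Join these into a model $\theta_0$ with no transitions between blocks.

Let $\sigma=(\sigma_1,\dots,\sigma_b)$ be a tuple of permutations of the groups, with $\sigma_1$ the identity. For $s$ in block $j$, let $A_s^\sigma$ be the permutation matrix of $\sigma_j$. Since the blocks do not interact, $\Psi(\theta_0,A^\sigma)=0$.

The resulting $(G!)^{b-1}$ models $\theta_0^\sigma=\theta_0^{A^\sigma}$ are pairwise inequivalent. Indeed, the first block forces any relabeling between two of them to be the identity, and the other blocks then determine $\sigma$.

**Persistence under coupling.** At $\theta_0^\sigma$, the system (10) splits into one system per block. Each block is regular, so $\theta_0^\sigma$ is regular. Moreover,

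$$\Psi(\theta_0,AA^\sigma)=\Psi(\theta_0^\sigma,A),$$

where products are taken state by state. Hence $D_A\Psi(\theta_0,A^\sigma)$ is invertible.

The real implicit function theorem gives a neighborhood $\mathcal U$ of $\theta_0$ and continuous maps $\theta\mapsto A^\sigma(\theta)$ on $\mathcal U$ such that

$$A^\sigma(\theta_0)=A^\sigma,\qquad \Psi(\theta,A^\sigma(\theta))=0.$$

Write $\theta^\sigma=\theta^{A^\sigma(\theta)}$. It has the same $Q_0,\dots,Q_G$ as $\theta$. Shrink $\mathcal U$ so that the following hold throughout it:

- The $\theta^\sigma$ are pairwise inequivalent.
- Their initial vectors and within-block transition entries are positive.
- Every entry of $A_s^\sigma(\theta)-A_s^\sigma$ has absolute value at most $1/(2G)$.

**Positivity across blocks.** Let $\mathcal O$ consist of the positive models in $\mathcal U$ such that

$$\max_gK_g(s;a,s')<2\min_gK_g(s;a,s')$$

for every $a$ and all $s,s'$ in different blocks. This set is open. It is nonempty because, for small $\varepsilon>0$, it contains the model obtained from $\theta_0$ by replacing each $K_g$ with $(1-\varepsilon)K_g+\varepsilon\,\pi(a\mid s)/n$.

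Let $\theta\in\mathcal O$, and let $p$ be the column vector $(K_g(s;a,s'))_g$ for a transition between blocks. The corresponding entries of $\theta^\sigma$ are the coordinates of $A_s^\sigma(\theta)p$. Each is at least

$$\min_gp_g-\tfrac12\max_gp_g>0.$$

Thus every $\theta^\sigma$ is positive, and each $\theta\in\mathcal O$ has at least $(G!)^{b-1}$ pairwise inequivalent positive explanations at horizon $G+1$. ∎
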